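\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rr}{\mathbf{r}}

\begin{document}

\title{Eventual convexity for separable chance constraints with dependent generalized hyperbolic random variables: dimension-free thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Lisser proved the eventual convexity of separable joint chance constraints with independent generalized hyperbolic (GH) random variables. We prove it for multivariate GH vectors with any correlation matrix, under the same parameter conditions. We then determine exactly when the probability threshold can be chosen independently of the number of constraints and of their correlations. For exponentially tailed mixing laws, this is possible if and only if no skewness parameter is negative. In that case we give an explicit threshold whose exponential order is optimal. For skewed Student laws, it is possible if and only if the skewness parameters all vanish or have a positive lower bound.
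\end{abstract}

\section{Introduction}
This paper concerns the chance constrained optimization (CCO) problem
\begin{equation}\label{CCO}
\min c^\top x\quad\text{s.t.}\quad x\in M(p):=\{x\in X:\ \PP(\xi\le g(x))\ge p\}.
\end{equation}
Here $X\subseteq\R^N$ is convex, $\xi$ is a random vector in $\R^m$, and $g:X\to\R^m$ is deterministic. The constraint is \emph{eventually convex} if $M(p)$ is convex for all $p$ above some threshold smaller than one.

Pr\'ekopa's theory \cite{Prekopa} gives convexity at every level when $\xi$ is log-concave and the $g_i$ are concave. Henrion and Strugarek \cite{HS08} allowed $(-r_i)$-concave functions $g_i$. They obtained eventual convexity for independent components whose densities are $(r_i+1)$-decreasing. Dependence was later introduced through copulas \cite{HS11,vA15,LAMR}. Those criteria require a generalized concavity property of the copula, which to our knowledge has not been verified for skewed GH vectors. Van Ackooij and Malick \cite{vAM} treated elliptical vectors by integrating along rays; see also \cite{LAMR}. Their thresholds involve the radial distribution, which depends on the dimension. Linear constraints with skewed rows and Gumbel--Hougaard copulas were studied in \cite{ZL25}.

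The closest earlier result is due to Zhang and Lisser \cite[Theorem 7]{ZL26}. They found parameter conditions under which a univariate GH density is $(r+1)$-decreasing, and deduced eventual convexity for \emph{mutually independent} GH variables from \cite{HS08}. This leaves out the multivariate GH distribution itself. Its components share a mixing variable, so they are dependent even when the dispersion matrix is diagonal.

In this paper, we treat that distribution. Our first contribution is that the parameter conditions of \cite{ZL26} imply eventual convexity for every correlation matrix (Theorem~\ref{thm:all}). Our second and main contribution is an explicit threshold that depends neither on $m$ nor on the correlation matrix (Theorem~\ref{thm:free}). Counterexamples show that its assumptions on the skewness are necessary, which yields a complete classification (Theorem~\ref{thm:class}). For exponentially tailed mixing laws and $(-r)$-concave $g_i$, our threshold is $1-e^{-r+O(\log r)}$ as $r\to\infty$, and so is the best possible one (Proposition~\ref{prop:sharp}). The theorem of \cite{ZL26} is the case of scalar blocks in Corollary~\ref{cor:blocks}.

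Section~\ref{sec:pre} introduces the model and a convexity criterion. Section~\ref{sec:gauss} contains two Hessian estimates for Gaussian distribution functions. Section~\ref{sec:main} proves the convexity theorems. Section~\ref{sec:ex} gives the examples that show their sharpness.

\section{Fundamentals of multivariate skewed distributions}\label{sec:pre}
We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $a_+=\max\{a,0\}$. The symbol $\zeta$ denotes a scalar standard normal variable. Inequalities between vectors are componentwise.

\begin{definition}[see \cite{MFE}]
Let $W>0$ have a density proportional to $\omega^{\lambda-1}e^{-(\chi/\omega+\psi\omega)/2}$. Here $\chi,\psi\ge0$, with $\chi>0$ if $\lambda\le0$ and $\psi>0$ if $\lambda\ge0$. Let $Z\sim\mathcal N_m(0,\Sigma)$ be independent of $W$. The law of $\mu+W\gamma+\sqrt W Z$ is the \textbf{generalized hyperbolic} distribution $GH_m(\lambda,\chi,\psi,\mu,\Sigma,\gamma)$.
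\end{definition}

As in \cite{ZL26}, we subtract $\mu_i$ from $\xi_i$ and $g_i$ and divide both by $\sqrt{\Sigma_{ii}}$. All assumptions refer to these standardized data. Thus
\begin{equation}\label{model}
\xi=W\varphi+\sqrt W Z\sim GH_m(\lambda,\chi,\psi,0,R,\varphi),
\end{equation}
where $\varphi\in\R^m$ is the skewness vector and $R$ is a correlation matrix, possibly singular. Let $F$ be the distribution function of $\xi$. It is continuous, because its marginals are. We use the variables $\sigma=\sqrt W$ and $v=\log\sigma$. The density $k(v)$ of $\frac12\log W$ is bounded and satisfies
\begin{equation}\label{ell}
\ell(v):=-k'(v)/k(v)=\psi\sigma^2-2\lambda-\chi\sigma^{-2}.
\end{equation}

\begin{definition}
Let $r>0$. A function $g:X\to[0,\infty)$ is \textbf{$(-r)$-concave} if
\[
g(\delta x+(1-\delta)y)\ge\bigl(\delta g(x)^{-r}+(1-\delta)g(y)^{-r}\bigr)^{-1/r}
\]
whenever $\delta\in[0,1]$ and $g(x)g(y)>0$.
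\end{definition}

From now on, $\rr=(r_1,\dots,r_m)$ has positive entries, $r=\max_i r_i$, and
\[
F_\rr(u):=F(u_1^{-1/r_1},\dots,u_m^{-1/r_m}),\qquad u\in(0,\infty)^m.
\]

\begin{definition}
A number $p_0$ with $\max_i\PP(\xi_i\le0)\le p_0<1$ is an \textbf{$\rr$-threshold} of $\xi$ if the set $\{F_\rr>p_0\}$ is convex and $F_\rr$ is concave on it.
\end{definition}

\begin{lemma}\label{lem:thr}
Let $p_0$ be an $\rr$-threshold and let each $g_i$ be $(-r_i)$-concave. Then, for every $p>p_0$, the set $M(p)$ is convex and $F\circ g$ is concave on it.
\end{lemma}
\begin{proof}
Let $x,y\in M(p)$. Since $p>\PP(\xi_i\le0)$, the numbers $g_i(x)$ and $g_i(y)$ are positive. Put $u_i=g_i(x)^{-r_i}$ and $u_i'=g_i(y)^{-r_i}$. As $F$ is nondecreasing,
\[
F(g(\delta x+(1-\delta)y))\ge F_\rr(\delta u+(1-\delta)u')\ge\delta F(g(x))+(1-\delta)F(g(y))\ge p.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:crit}
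Let $F$ be $C^2$ on $(0,\infty)^m$ and let $\max_i\PP(\xi_i\le0)\le p_0<1$. Suppose that
\begin{equation}\label{crit}
-\sum_{i,j}\partial_{ij}F(t)\,h_ih_j\ge(1+r)\sum_i\partial_iF(t)\,\frac{h_i^2}{t_i}
\end{equation}
for all $h\in\R^m$ and all $t$ with $F(t)>p_0$. Then $p_0$ is an $\rr$-threshold.
\end{lemma}
\begin{proof}
When $u$ moves along a line, $t_i=u_i^{-1/r_i}$ satisfies $t_i''=(1+r_i)(t_i')^2/t_i$. By \eqref{crit}, $F_\rr$ is therefore concave on each segment contained in $\{F_\rr>p_0\}$.

Suppose $p:=\min\{F_\rr(u),F_\rr(u')\}>p_0$. For $a\in(0,1]$, let $\mu(a)$ be the minimum of $F_\rr$ on the segment $[au,au']$. The function $\mu$ is continuous and tends to $1$ as $a\to0$. If $\mu(a)>p_0$, the minimum is attained at an endpoint, so $\mu(a)\ge p$ by monotonicity. Hence $\mu$ takes no value in $(p_0,p)$, and $\mu(1)\ge p$.
\end{proof}

\section{Hessian estimates for Gaussian distribution functions}\label{sec:gauss}
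In this section, $R$ is a nonsingular correlation matrix, $Z\sim\mathcal N_m(0,R)$, and $G(\tau)=\PP(Z\le\tau)$. Subscripts on $G$ denote partial derivatives. The three lemmas below are tools for the GH problem. We claim no priority for them, and we prove them to keep the paper self-contained.

The first is a Gaussian version of the localization lemma of Lov\'asz and Simonovits \cite{LS}. The idea of reducing a Gaussian measure to degenerate Gaussian measures while preserving a constraint comes from Eldan's stochastic localization \cite{Eldan}, as used by Klartag \cite{Klartag}. We use a maximization argument in place of the stochastic process.

\begin{lemma}\label{lem:loc}
Let $H_1,H_2:\R^m\to\R$ be bounded and upper semicontinuous, with $\E H_j(Z)>0$ for $j=1,2$. Then there exist $x\in\R^m$ and $\beta\in[-1,1]^m$ such that $\E H_j(x+\zeta\beta)>0$ for $j=1,2$.
\end{lemma}
\begin{proof}
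Let $Y\sim\mathcal N_m(0,I)$ and $U_j(x,C)=\E H_j(x+C^{1/2}Y)$ for $0\preceq C\preceq R$. By Fatou's lemma, $U_j$ is upper semicontinuous. Choose $\varepsilon>0$ so that
\[
\Theta(x,C):=\min\{U_1(x,C),U_2(x,C)\}-\varepsilon(|x|^2+2\operatorname{tr}C)
\]
is positive at $(0,R)$. Then $\Theta$ attains a positive maximum at some $(x,C)$. It suffices to show that $C$ has rank at most one, since then $C=\beta\beta^\top$ with $\beta_i^2\le R_{ii}=1$.

Suppose that the range $E$ of $C$ has dimension at least two. The functions $U_j(x+\cdot,C)$ are smooth on $E$. Hence there is $e\in E\setminus\{0\}$ along which their derivatives at the origin have a common value $L$. Fix $\delta>0$ with $C\succeq\delta ee^\top$. For $b<\delta$, the function $a\mapsto U_j(x+ae,C-bee^\top)$ is the convolution of a fixed bounded function with the normal density of variance $\delta-b$. It is thus smooth in $(a,b)$ and satisfies $\partial_b=-\frac12\partial_a^2$. Taking $b=a^2$ gives
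\[
U_j(x+ae,C-a^2ee^\top)=U_j(x,C)+aL+O(|a|^3),\qquad j=1,2.
\]
Along this curve, $\Theta$ changes by $a(L-2\varepsilon x^\top e)+\varepsilon a^2|e|^2+O(|a|^3)$. This is positive for small $a$ of a suitable sign, contradicting maximality.
\end{proof}

\begin{lemma}\label{lem:first}
If $q:=\Phi^{-1}(G(\tau))>0$, then for every $h\in\R^m$,
\[
-\sum_{i,j}G_{ij}(\tau)h_ih_j\ge q\sum_iG_i(\tau)h_i^2.
\]
\end{lemma}
\begin{proof}
Fix $b\in(0,q)$ and $c\in(-1,1)^m$, and put $\tau_i^\pm=\tau_i-b^{-1}\log(1\pm c_i)$. For $x\in\R^m$ and $\beta\in[-1,1]^m$, let $P$ be the distribution function of $x+\zeta\beta$. We first show that
\begin{equation}\label{needle}
P(\tau)>\Phi(b)\quad\Longrightarrow\quad P(\tau^+)+P(\tau^-)\le2P(\tau).
\end{equation}
Since $2\Phi(b)>1$, we may assume that both $P(\tau^\pm)$ are positive. We have $P(\tau)=1-\bar\Phi(y_1)-\bar\Phi(y_2)$, where
\[
y_1=\min_{\beta_i>0}\frac{\tau_i-x_i}{\beta_i},\qquad y_2=\min_{\beta_i<0}\frac{\tau_i-x_i}{|\beta_i|}
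\]
lie in $(b,+\infty]$. The same formula holds at $\tau^\pm$, with values $y_k^\pm$. Suppose $y_k$ is finite and attained at the index $i$. With $b'=b|\beta_i|<y_k$, we have $\bar\Phi(y_k^\pm)\ge\Xi(1\pm c_i)$, where $\Xi(z)=\bar\Phi(y_k-(\log z)/b')$. The derivative $\Xi'(z)$ is a positive constant times
\[
z^{y_k/b'-1}\exp\bigl(-(\log z)^2/(2b'^2)\bigr).
\]
Thus $\Xi'(1+a)\ge\Xi'(1-a)$ for $0\le a<1$. Integration gives $\Xi(1+c_i)+\Xi(1-c_i)\ge2\bar\Phi(y_k)$. Summing over $k$ proves \eqref{needle}.

Next, we claim that $G(\tau^+)+G(\tau^-)\le2G(\tau)$. Otherwise, for small $\delta>0$, Lemma~\ref{lem:loc} applies to
\[
H_1(z)=1_{\{z\le\tau\}}-\Phi(b),\qquad
H_2(z)=1_{\{z\le\tau^+\}}+1_{\{z\le\tau^-\}}-2\cdot1_{\{z_i<\tau_i+\delta\ \forall i\}},
\]
and gives a pair $(x,\beta)$ that violates \eqref{needle}.

Finally, take $c=\varepsilon bh$. Then $\tau_i^\pm=\tau_i\mp\varepsilon h_i+\frac12\varepsilon^2bh_i^2+O(\varepsilon^3)$. Letting $\varepsilon\to0$ in the claim gives $\sum G_{ij}h_ih_j+b\sum G_ih_i^2\le0$. Now let $b\to q$.
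\end{proof}

The second estimate also applies when $G(\tau)$ is small.

\begin{lemma}\label{lem:second}
Let $w\in\R^m$ and $\eta\ge0$ satisfy $d_i:=w_i-\eta R_{1i}>0$ for all $i$. Then, for all $\tau,h\in\R^m$,
\[
-\sum_{i,j}G_{ij}h_ih_j\ge-\sum_i\frac{h_i^2}{d_i}\Bigl(\sum_jG_{ij}w_j+\eta\tau_1G_i\Bigr).
\]
\end{lemma}
\begin{proof}
The density $f_Z$ satisfies $\sum_jR_{lj}\partial_jf_Z(z)=-z_lf_Z(z)$. Moreover, $G_i(\tau)$ is the integral of $f_Z(\tau-y)$ over the face $\{y\ge0,\ y_i=0\}$. Therefore
\begin{equation}\label{ident}
\sum_jR_{lj}G_{ij}=\int_{y\ge0,\ y_i=0}(y_l-\tau_l)f_Z(\tau-y)\,dy\ge-\tau_lG_i,
\end{equation}
with equality if $l=i$. For $i\ne j$, we have $G_{ij}\ge0$ and $2h_ih_j\le h_i^2d_j/d_i+h_j^2d_i/d_j$. Hence
\[
\sum_{i,j}G_{ij}h_ih_j\le\sum_i\frac{h_i^2}{d_i}\sum_jG_{ij}d_j.
\]
Substitute $d_j=w_j-\eta R_{1j}$ in the inner sum and use \eqref{ident} with $l=1$.
\end{proof}

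\section{Eventual convexity for separable chance constraints with dependent GH distributions}\label{sec:main}
The parameter conditions of \cite[Theorem 7]{ZL26} require, for each $i$, that
\begin{equation}\label{C}
\psi>0,\quad\text{or}\quad\varphi_i<0,\quad\text{or}\quad(\varphi_i>0,\ r_i<-\lambda),\quad\text{or}\quad(\varphi_i=0,\ r_i<-2\lambda).
\end{equation}
We first show that they remain sufficient for the dependent model. The proof adapts the radial integration of \cite{vAM}, with the rays replaced by curves.

\begin{theorem}\label{thm:all}
Let $\xi$ be given by \eqref{model}, and let \eqref{C} hold for each $i$. Then $\xi$ has an $\rr$-threshold $p_0$ that does not depend on $R$. In particular, if each $g_i$ is $(-r_i)$-concave, then $M(p)$ is convex for all $p>p_0$.
\end{theorem}
\begin{proof}
Write $Z_i=a_i^\top Y$, with $Y\sim\mathcal N_m(0,I)$ and $|a_i|=1$. By \eqref{ell} and \eqref{C}, there is $\varepsilon>0$ such that
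\begin{equation}\label{margin}
\ell(+\infty)>r_i+\varepsilon\ \text{ if }\varphi_i=0,\qquad \ell(+\infty)>2r_i+\varepsilon\ \text{ if }\varphi_i>0.
\end{equation}
Let $\rho_0^2=2(m+2r+2|\lambda|+\chi)$. Choose a smooth nondecreasing function $\beta$ that equals $0$ on $[0,\rho_0]$, equals $1$ on some $[\rho_1,\infty)$, and satisfies $\rho\beta'(\rho)\le\varepsilon$. This is possible because $\int^\infty d\rho/\rho$ diverges.

Let $z(v)$ solve $z'=\beta(|z|)z$ with $z(0)=z_0$. The map $(v,z_0)\mapsto(v,z(v))$ is a diffeomorphism of $\R\times\R^m$. Let $J(v,z_0)$ be the density of $(\frac12\log W,Y)$ in these coordinates. Below, $\beta$ and $\beta'$ are evaluated at $|z|$, and all other primes denote derivatives in $v$. Liouville's formula gives
\begin{equation}\label{J}
-J'/J=\ell+\beta\,(|z|^2-m)-|z|\beta'.
\end{equation}
Along a curve, $\xi_i$ takes the value $y=\sigma^2\varphi_i+\sigma a_i^\top z$, and
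\[
y'=2\sigma^2\varphi_i+(1+\beta)\sigma a_i^\top z,\qquad
y''=4\sigma^2\varphi_i+\bigl((1+\beta)^2+|z|\beta\beta'\bigr)\sigma a_i^\top z.
\]
We claim that there is $T>0$, independent of $i$, $z_0$ and $R$, such that $y\ge T$ implies
\begin{equation}\label{curve}
y'\ge y/2\qquad\text{and}\qquad-J'/J+y''/y'\ge(1+r_i)\,y'/y.
\end{equation}
\begin{itemize}
\item Suppose $|z|\ge\rho_1$. Then $y'=2y$ and $y''=4y$, so we need $\ell+|z|^2-m\ge2r_i$. Take $T\ge|\varphi_i|+\sqrt{2\chi}$. If $\sigma<1$, then $y\ge T$ gives $\sigma|z|\ge\sqrt{2\chi}$. So $\chi/\sigma^2\le\chi+|z|^2/2$ for every $\sigma$, and
\[
\ell+|z|^2-m\ge|z|^2/2-m-2|\lambda|-\chi\ge2r.
\]
\item Suppose $|z|<\rho_1$. Then $T\le\sigma^2\varphi_i+\sigma\rho_1$. For large $T$ this excludes $\varphi_i<0$, and it forces $\sigma\to\infty$ uniformly as $T\to\infty$. By \eqref{J}, $-J'/J\ge\ell+\beta r-\varepsilon$. If $\varphi_i=0$, then $y''/y'\ge y'/y=1+\beta$. If $\varphi_i>0$, then $y'/y$ and $y''/y'$ tend to $2$ uniformly. In both cases, \eqref{curve} follows from \eqref{margin} for large $T$.
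\end{itemize}

As $v\to-\infty$, $z$ stays bounded and $y\to0$. By \eqref{curve}, either $y$ never reaches $T$, or it increases to $+\infty$ after first reaching $T$. Thus, for $t\ge T$, the set $\{v:y>t\}$ is empty or a half-line $(v(t),\infty)$. Let $P_i(t,z_0)$ be the integral of $J$ over this set; it is finite for almost every $z_0$. When the set is nonempty,
\[
\frac{d}{du}P_i(u^{-1/r_i},z_0)=\frac{y^{1+r_i}J}{r_i\,y'}\bigg|_{v=v(u^{-1/r_i})}.
\]
By \eqref{curve}, the right-hand side is nonincreasing in $v$, hence nondecreasing in $u$. So $P_i(u^{-1/r_i},z_0)$ is convex in $u\in(0,T^{-r_i}]$. The half-lines for different $i$ are nested, and therefore
\[
1-F_\rr(u)=\int_{\R^m}\max_iP_i(u_i^{-1/r_i},z_0)\,dz_0
\]
on the box $\prod_i(0,T^{-r_i}]$. It follows that $F_\rr$ is concave on this box. With $p_0=\max_i\PP(\xi_i\le T)<1$, the box contains $\{F_\rr>p_0\}$, so $p_0$ is an $\rr$-threshold. The last assertion follows from Lemma~\ref{lem:thr}.
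\end{proof}

The number $T$ in this proof grows with $m$. Our main theorem removes this dependence.

\begin{theorem}\label{thm:free}
Let $\xi$ be given by \eqref{model}, and assume that one of the following cases holds.
\begin{itemize}
\item[(a)] $\psi>0$ and $\varphi_i\ge0$ for all $i$. Put $a=1+r+(2\lambda+1)_+$ and
\[
\bar\omega=\frac{a+\sqrt{a^2+2\chi\psi}}{\psi},\qquad
\bar p=1-\min_{0\le\omega\le\bar\omega}\PP(W>\omega)\,\bar\Phi\bigl(\sqrt{\psi(\bar\omega-\omega)}\bigr).
\]
\item[(b)] $\psi=0$, $\varphi=0$ and $r<-2\lambda$. Put $\varepsilon=\frac12\min\{1,-2\lambda-r\}$ and $\bar\omega=2\chi/\varepsilon$.
\item[(c)] $\psi=0$, $\varphi_i\ge\varphi_0>0$ for all $i$, and $r<-\lambda$. Put $\varepsilon=\frac12\min\{1,-\lambda-r\}$ and $\bar\omega=2\chi/\varepsilon+16(1+r)^3/(\varepsilon\varphi_0)^2$.
\end{itemize}
In cases (b) and (c), put $\bar p=1-\PP(W>\bar\omega)\,\bar\Phi\bigl(\sqrt{2+r+4/\varepsilon}\bigr)$.

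Then $\bar p$ is an $\rr$-threshold of $\xi$, for every $m$ and every $R$. In particular, if each $g_i$ is $(-r_i)$-concave and $p>\bar p$, then $M(p)$ is convex and $x\mapsto\PP(\xi\le g(x))$ is concave on it.
\end{theorem}

We condition on $W$ and average the two Hessian estimates with a weight that depends on $W$. Lemma~\ref{lem:first} is effective for small $W$. For large $W$, Lemma~\ref{lem:second} and an integration by parts bring in the decay of the mixing density.

\begin{proof}
Note that $\PP(\xi_i\le0)\le\frac12\le\bar p<1$. We may assume that $R$ is nonsingular. Indeed, the distribution functions for $(1-\delta)R+\delta I$ converge pointwise to $F$ as $\delta\to0$. The concavity inequality between two points of $\{F_\rr>\bar p\}$ then passes to the limit. By Lemmas~\ref{lem:thr} and~\ref{lem:crit}, it remains to prove \eqref{crit} at a fixed $t\in(0,\infty)^m$ with $F(t)>\bar p$.

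\emph{Step 1: conditioning.} Define the following functions of $v$, with $\sigma=e^v$:
\[
\tau_i=\frac{t_i}\sigma-\sigma\varphi_i,\quad w_i=\frac{t_i}\sigma+\sigma\varphi_i,\quad s_i=\frac{\sigma^2\varphi_i}{t_i},\quad z=\frac{\sigma^2}{\bar\omega},\quad q=\Phi^{-1}(G(\tau)).
\]
Primes denote derivatives in $v$. We have $\tau_i'=-w_i$, $w_i'=-\tau_i$ and $(G_i(\tau))'=-\sum_jG_{ij}w_j$. Furthermore,
\[
F(t)=\int kG\,dv,\qquad\partial_iF(t)=\int k\sigma^{-1}G_i\,dv,\qquad\partial_{ij}F(t)=\int k\sigma^{-2}G_{ij}\,dv.
\]
To justify this, note that $0\le G_i\le\Phi'(\tau_i)$ and $0\le G_{ij}\le C\Phi'(\tau_i)$ for $j\ne i$, where $C$ depends on $R$. By \eqref{ident} with $l=i$, also $|G_{ii}|\le C'(1+|\tau_i|)\Phi'(\tau_i)$. Hence $\sigma^{-1}G_i$ and $\sigma^{-2}G_{ij}$ are bounded in $v$, locally uniformly in $t$, and $F$ is $C^2$.

Since $G(\tau)$ decreases with $v$, we have, for every $v$,
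\begin{equation}\label{qbound}
\PP(W>\sigma^2)\,\bar\Phi(q)\le1-F(t)<1-\bar p.
\end{equation}
In all three cases this gives $q>0$ for $z\le1$. As $\tau_i\ge q$, we get $s_i\le1$ at $z=1$. Since $s_i$ is proportional to $z$,
\begin{equation}\label{sbound}
0\le s_i\le z\qquad\text{for all }v.
\end{equation}

\emph{Step 2: reduction to a scalar inequality.} We will choose continuous, piecewise smooth functions $\theta(v)\in[0,1]$ and $\eta(v)\in[0,\frac12\min_iw_i]$, with $\theta=1$ for $z\ge1$. Put $d_i=w_i-\eta R_{1i}$. Lemmas~\ref{lem:first} and~\ref{lem:second}, with weights $1-\theta$ and $\theta$, give
\[
-\sum_{i,j}G_{ij}h_ih_j\ge\sum_ih_i^2\Bigl[(1-\theta)qG_i+\frac{\theta}{d_i}\bigl(G_i'-\eta\tau_1G_i\bigr)\Bigr].
\]
Multiply by $k\sigma^{-2}$, integrate over $[-L,L]$, and integrate the term with $G_i'$ by parts. The boundary terms are at most $2k\Phi'(\tau_i)h_i^2/(\sigma t_i)$ in absolute value, so they vanish as $L\to\infty$. The rest of the right-hand side equals
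\[
\sum_i\frac{h_i^2}{t_i}\int_{-L}^Lk\sigma^{-1}G_i\,Q_i\,dv,\qquad
Q_i:=\frac{t_i}\sigma\Bigl[(1-\theta)q+\frac{\theta(\ell+2+d_i'/d_i-\eta\tau_1)-\theta'}{d_i}\Bigr].
\]
Hence \eqref{crit} follows once we show that $Q_i\ge1+r$ almost everywhere. Fix $i$ and write $s=s_i$. On an interval where $\eta=0$,
\begin{equation}\label{Q}
Q_i=(1-\theta)\,q\,\frac{t_i}\sigma+\frac{\theta\ell-\theta'}{1+s}+\theta\,\frac{1+3s}{(1+s)^2}.
\end{equation}

\emph{Step 3: case (a).} Take $\eta=0$ and $\theta=\min\{z,1\}$. Put $B=\psi\bar\omega$ and $E=(2\lambda+1)_++\chi/\bar\omega$. The definition of $\bar\omega$ means that $B/2-E=1+r$.

For $z<1$, \eqref{qbound} gives $q^2\ge B(1-z)$. Also $t_i/\sigma=\tau_i/(1-s)\ge q/(1-s)$ and $\theta'=2z$. By \eqref{ell}, \eqref{Q} and the Cauchy--Schwarz inequality,
\[
Q_i\ge B\Bigl[\frac{(1-z)^2}{1-s}+\frac{z^2}{1+s}\Bigr]-\frac{(2\lambda+1)z+\chi/\bar\omega}{1+s}\ge\frac B2-E.
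\]
For $z>1$, \eqref{Q} and \eqref{sbound} give $Q_i\ge Bz/(1+z)-E\ge B/2-E$.

\emph{Step 4: cases (b) and (c).} Take $\theta=1-(1-z)_+^2$. In case (b), take $\eta=0$. In case (c), number the components so that $s_1=\max_js_j$, a choice that does not depend on $v$, and take
\[
\eta=\delta\,\frac{\varphi_0}{\varphi_1}\,(-\tau_1)_+,\qquad\delta=\frac{\varepsilon}{8(1+r)}.
\]
Then $0\le\eta\le\delta\sigma\varphi_0\le\delta w_j$ for every $j$.

First suppose $s_1<1$, which always holds in case (b). Then $\eta=0$, $1+3s\ge(1+s)^2$, and $-2\lambda/(1+s)\ge r+2\varepsilon$. Moreover,
\[
\theta\chi/\sigma^2\le2\chi/\bar\omega\le\varepsilon,\qquad
0\le\theta'\le4(1-z)_+\le\varepsilon+4(1-\theta)/\varepsilon.
\]
Where $\theta<1$, \eqref{qbound} gives $q\,t_i/\sigma\ge q^2\ge2+r+4/\varepsilon$. Since $2\varepsilon\le1$, \eqref{Q} yields
\[
Q_i\ge(1-\theta)(2+r)+\theta(1+r+2\varepsilon)-2\varepsilon\ge1+r.
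\]

Now suppose $s_1>1$. We are in case (c), and $z>1$ by \eqref{sbound}. Thus $\theta=1$ and $\ell\ge2r+4\varepsilon-\varepsilon/2$. Since $w_1\le2\sigma\varphi_1$, we have $0\le\eta'\le2\delta w_i$. Together with $|w_i'|\le w_i$, this gives $|(d_i/w_i)'|\le3\delta$, and so
\[
|d_i'/d_i-w_i'/w_i|\le4\delta\le\varepsilon/2.
\]
Put $\hat s=\min\{s,1\}$ and $\Gamma=-\eta\tau_1\ge0$. We have $2+w_i'/w_i=(1+3s)/(1+s)\ge1+\hat s$. Using also $d_i\le(1+\delta)w_i$ and $2\delta(1+r)\le\varepsilon$, we obtain
\[
(1+\delta)(1+s)Q_i\ge2r+3\varepsilon+1+\hat s+\Gamma\ge(1+\delta)(1+r)(1+\hat s)+2\varepsilon+\Gamma.
\]
As $s-\hat s\le s_1-1$, it suffices to show that $2\varepsilon+\Gamma\ge2(1+r)(s_1-1)$. Let $D=(s_1-1)^2/s_1$. Then $\tau_1^2=t_1\varphi_1D$, and $t_1\ge\bar\omega\varphi_0$ by \eqref{sbound}. Hence
\[
\Gamma=\delta\varphi_0t_1D\ge\delta\varphi_0^2\bar\omega D\ge2(1+r)^2D/\varepsilon.
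\]
On the other hand, $s_1-1\le\sqrt D+D$, so
\[
2(1+r)(s_1-1)\le2(1+r)\sqrt D+2(1+r)D\le\varepsilon+2(1+r)^2D/\varepsilon.
\]
Thus $Q_i\ge1+r$ in every case.
\end{proof}

\begin{corollary}\label{cor:blocks}
Let $\xi$ consist of independent blocks of the form \eqref{model}, each with its own parameters satisfying \eqref{C}. Let $p_b$ be a threshold of block $b$ for its exponents $r_i$, and let each $g_i$ be $(-r_i)$-concave. Then, for $p>\max_bp_b$, the set $M(p)$ is convex and $\log\PP(\xi\le g(x))$ is concave on it.
\end{corollary}
\begin{proof}
The probability is a product over the blocks. At two points of $M(p)$, each factor is at least $p$. By Lemma~\ref{lem:thr}, each factor is positive and concave on the segment joining them. Hence the product is log-concave there.
\end{proof}

\begin{remark}
Consider a scalar block whose density $f$ is such that $t^{1+r_i}f(t)$ decreases for $t>t_i^*$. The derivative of $u\mapsto\PP(\xi_i\le u^{-1/r_i})$ is $-t^{1+r_i}f(t)/r_i$ at $t=u^{-1/r_i}$. So $\PP(\xi_i\le t_i^*)$ is a threshold. When all blocks are scalar, Corollary~\ref{cor:blocks} is therefore \cite[Theorem 7]{ZL26}, with the same threshold.
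\end{remark}

\section{Examples and counterexamples}\label{sec:ex}
We first examine the size of $\bar p$. Fix $\lambda$, $\chi$ and $\psi>0$. Let $p_{\rm opt}(r)$ be the infimum of the levels above which $M(p)$ is convex in all instances of Theorem~\ref{thm:free}(a) with $(-r)$-concave $g_i$. Thus $p_{\rm opt}(r)\le\bar p$.

\begin{proposition}\label{prop:sharp}
As $r\to\infty$, both $-\log(1-\bar p)$ and $-\log(1-p_{\rm opt}(r))$ equal $r+O(\log r)$.
\end{proposition}
\begin{proof}
For some $c>0$ and all $\omega,y\ge0$, we have $\PP(W>\omega)\ge c(1+\omega)^{-|\lambda-1|}e^{-\psi\omega/2}$ and $\bar\Phi(y)\ge ce^{-y^2/2}/(1+y)$. Since $\psi\bar\omega/2=r+O(1)$, it follows that $1-\bar p\ge e^{-r-O(\log r)}$.

Conversely, take $m=2$, $\varphi=0$ and $R_{12}=-1$, so that $\xi_2=-\xi_1$. Let $f$ be the density of $\xi_1$, and let $g_i(x)=x_i^{-1/r}$ on $(0,\infty)^2$. Then
\[
F(g(x))=1-S(x_1)-S(x_2),\qquad S(u)=\PP(\xi_1>u^{-1/r}).
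\]
If $-tf'(t)/f(t)<1+r$, then $S''(u)<0$ at $u=t^{-r}$. For small $\delta>0$, the two points $(u\pm\delta,u\mp\delta)$ then have a higher probability than their midpoint. Hence
\begin{equation}\label{lower}
p_{\rm opt}(r)\ge1-2\,\PP(\xi_1>t)\qquad\text{whenever }-tf'(t)/f(t)<1+r.
\end{equation}
By \cite{MFE}, $f(t)$ is proportional to $y^{\lambda-1/2}K_{\lambda-1/2}(y)$, where $y=\sqrt{\psi(\chi+t^2)}$ and $K_\nu$ is the modified Bessel function. Recall from \cite[Chapter 10]{NIST} that $(y^\nu K_\nu)'=-y^\nu K_{\nu-1}$ and $K_\nu(y)=\sqrt{\pi/(2y)}\,e^{-y}(1+O(1/y))$. These give $-tf'(t)/f(t)=\sqrt\psi\,t+O(1)$. So we may take $t=(r-C)/\sqrt\psi$ in \eqref{lower} for a constant $C$, and then $\PP(\xi_1>t)=e^{-r+O(\log r)}$.
\end{proof}

\begin{remark}
For the asymmetric Laplace law ($\lambda=1$, $\chi=0$), we have $\PP(W>\omega)=e^{-\psi\omega/2}$. Since $e^{y^2/2}\bar\Phi(y)$ is decreasing, the minimum defining $\bar p$ is attained at $\omega=0$. Together with \eqref{lower}, this gives
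\[
1-e^{-(r+1)}\le p_{\rm opt}(r)\le\bar p=\Phi\bigl(\sqrt{2r+8}\bigr).
\]
\end{remark}

We next show that the assumptions on $\varphi$ in Theorem~\ref{thm:free} are necessary. In the two proofs below, $\sigma$ denotes the random variable $\sqrt W$. Negative skewness, however small, rules out a dimension-free threshold even for affine $g$.

\begin{proposition}\label{prop:neg}
Fix admissible $\lambda,\chi,\psi$, a number $c>0$, and $p_0<1$. There exist $m$, $p\in(p_0,1)$ and an affine map $g:[0,1]\to(0,\infty)^m$ such that $M(p)$ is not convex when $R=I$ and $\varphi_i=-c$ for all $i$.
\end{proposition}
\begin{proof}
Choose $S$ with $\PP(\sigma\le S/5)>p_0$. For a large parameter $L$, put
\[
\Delta=\min\{\PP(5L\le\sigma\le6L),\ \PP(14L\le\sigma\le15L)\}\ge e^{-O(L^2)}.
\]
Fix $b\ge264$ such that $\PP(\sigma>bL/2)\le\Delta/4$ for all large $L$. If $\psi>0$, every $b\ge264$ works. If $\psi=0$, a large $b$ works, because $\PP(\sigma>s)\sim Cs^{2\lambda}$ as $s\to\infty$.

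We use three groups of components, of sizes $n_j=\lceil\exp(c^2L^2b_j^2/2)\rceil$, where $(b_0,b_1,b_2)=(4,14,b)$. The right-hand side is $cLS$ in group $0$ and $cL^2\theta_j$ in group $j=1,2$. Put $y=\sigma/L$. Given $\sigma$, the groups are independent, and all constraints of group $j$ hold with probability
\[
\pi_j=\Phi(cLe_j)^{n_j},\qquad e_0=S/\sigma+y,\qquad e_j=\theta_j/y+y\quad(j=1,2).
\]
We compare $\theta^A=(50,6b)$, $\theta^B=(2,15b)$ and their midpoint $\theta^C=(26,10.5\,b)$. Denote the joint probabilities by $F^A,F^B,F^C$. The bounds $1-n\bar\Phi\le\Phi^n\le e^{-n\bar\Phi}$ give, uniformly as $L\to\infty$:
\begin{itemize}
\item $\pi_j=1-o(1)$ if $e_j\ge b_j+0.1$;
\item $\pi_j\le e^{-L^3}$ if $e_j\le b_j-0.1$;
\item $\pi_1,\pi_2\ge1-e^{-L^3}$ if $\sigma\le2S$, since then $e_1,e_2\ge L/S$.
\end{itemize}
Let $P_0=\E[\pi_0\,1_{\{\sigma\le2S\}}]$. As $e_0\ge5$ for $\sigma\le S/5$, we have $P_0>p_0$ for large $L$.

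At $\theta^C$, we have $e_0\le3.5$ for $\sigma\in[2S,3L]$, $e_1\le13.5$ for $y\in[3,11]$, and $e_2\le b-1$ for $y\in[11,b/2]$. By convexity in $y$, the last two bounds need only be checked at the endpoints. Thus
\[
F^C\le P_0+e^{-L^3}+\Delta/4.
\]
At $\theta^A$ for $y\in[5,6]$, and at $\theta^B$ for $y\in[14,15]$, we have $e_j\ge b_j+0.1$ for all three $j$. Thus
\[
p:=\min\{F^A,F^B\}\ge P_0-2e^{-L^3}+\Delta/2.
\]
For large $L$, this exceeds both $F^C$ and $p_0$. Let $g$ interpolate affinely between the right-hand sides for $\theta^A$ and $\theta^B$. Then $M(p)$ contains $0$ and $1$, but not $1/2$.
\end{proof}

When $\psi=0$, a second obstruction arises from combining symmetric and positively skewed components.

\begin{proposition}\label{prop:mixed}
Fix $\psi=0$, $\lambda<0$, $\chi>0$, numbers $c,r>0$, and $p_0<1$. There exist $m$, $R$, $p\in(p_0,1)$ and $(-r)$-concave functions $g_i$ on $[0,1]$ such that $M(p)$ is not convex for $\varphi=(0,\dots,0,c)$. This remains true if the zeros are replaced by sufficiently small numbers.
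\end{proposition}
\begin{proof}
Let $\zeta$ be independent of $\sigma$. Choose $S,t_0>0$ with $\PP(\sigma\le S/2,\ \sigma\zeta\le t_0)>p_0$. Put $T=3t_0+4cS^2$ and $T'=2^{1/r}T$. For $\alpha\ge6t_0/S$, $t_1\in[t_0,3t_0]$ and $t_2\ge T$, consider first the auxiliary probability
\[
H(t_1,t_2)=\PP\bigl(\sigma\zeta\le t_1,\ \ \sigma(\zeta+\alpha)\le\alpha S,\ \ c\sigma^2+\sigma\zeta\le t_2\bigr)>p_0.
\]
If the first inequality holds and the third fails, then $\sigma>2S$. For $\sigma>2S$, the second inequality implies the first. With $z=-\zeta$, we therefore have $H=P(t_1)-\Lambda(t_2)$, where $P$ is the probability of the first two inequalities and
\[
\Lambda(t)=\PP(E_t),\qquad E_t=\{\sigma>2S,\ \ z\ge\alpha(1-S/\sigma),\ \ \sigma(c\sigma-z)>t\}.
\]
For $\sigma\le S/2$, the first inequality implies the second. Hence the increments of $P$ lie between those of $\PP(\sigma\zeta\le t_1,\ \sigma\le S/2)$ and those of $\PP(\sigma\zeta\le t_1)$. As a function of $u_1=t_1^{-r}$, $P$ thus has difference quotients in an interval $[-C_1,-c_1]$, with $0<c_1\le C_1$ independent of $\alpha$.

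We claim that $\Lambda(T')/\Lambda(T)\to1$ as $\alpha\to\infty$. On $E_T$ we have $c\sigma>z>\alpha/2$. Put $K=4(T'-T)$ and translate $(\sigma,z)$ by $(K/\alpha,\ 4c^2SK/\alpha^2)$. This preserves $z\ge\alpha(1-S/\sigma)$, since $\alpha S/\sigma^2\le4c^2S/\alpha$. For large $\alpha$, it increases $c\sigma-z$ by at least $cK/(2\alpha)$, and hence $\sigma(c\sigma-z)$ by at least $K/4$. So it maps $E_T$ into $E_{T'}$.

The density of $(\sigma,z)$ is proportional to $\sigma^{2\lambda-1}e^{-\chi/(2\sigma^2)-z^2/2}$. On $E_T\cap\{z\le2\alpha\}$, the translation multiplies it by at least $1-o(1)$, uniformly. Therefore
\[
\Lambda(T)\ge\Lambda(T')\ge(1-o(1))\bigl(\Lambda(T)-e^{-2\alpha^2}\bigr).
\]
For large $\alpha$, also $\Lambda(T)\ge\PP(\alpha\le z\le\alpha+1,\ \sigma\ge3\alpha/c)\ge e^{-\alpha^2}$. This proves the claim.

Put $\bar u=(2t_0)^{-r}$ and $\delta=\Lambda(T')/(2C_1)$, which tends to $0$. In the coordinates $(t_1^{-r},t_2^{-r})$, let $A=(\bar u+\delta,u_A)$ and $B=(\bar u-\delta,T^{-r})$. Here $u_A\in(0,T^{-r})$ is so small that $\Lambda(u_A^{-1/r})\le\Lambda(T')/4$. The value of $H-P(2t_0)$ is
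\begin{itemize}
\item at least $-\frac34\Lambda(T')$ at $A$;
\item at least $c_1\Lambda(T')/(2C_1)-\Lambda(T)$ at $B$;
\item at most $-\Lambda(T')$ at the midpoint, where $t_2\le T'$.
\end{itemize}
By the claim, we can fix $\alpha$ so that $H$ is strictly smaller at the midpoint than at $A$ and at $B$.

Finally, take $m=n+2$, $Z_1=Z_m=\zeta$, and $Z_j=\sqrt{1-\kappa}\,\zeta+\sqrt\kappa\,Y_j$ for $1<j<m$. The $Y_j$ are further independent standard normal variables, and $\kappa=\alpha^2/(2\log n)$. As $n\to\infty$, $\max_{1<j<m}Z_j\to\zeta+\alpha$ in probability. Hence $F(t_1,\alpha S,\dots,\alpha S,t_2)\to H(t_1,t_2)$. The strict inequalities therefore hold for some finite $n$, and they persist under small changes of $\varphi$. Let $(g_1^{-r},g_m^{-r})$ run affinely from $A$ to $B$, and let the other $g_j$ equal $\alpha S$. Any $p$ strictly between the midpoint probability and the smaller endpoint probability has the required properties.
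\end{proof}

The inequalities in both constructions are strict, so $R$ can be taken nonsingular. We can now state the classification.

\begin{theorem}\label{thm:class}
Fix admissible $\lambda,\chi,\psi$, a number $r>0$, and a nonempty set $\mathcal S\subseteq\R$ such that \eqref{C} holds with $r_i=r$ for every $\varphi_i\in\mathcal S$. The following are equivalent.
\begin{itemize}
\item[(i)] There is $p_0<1$ such that $M(p)$ is convex for all $p>p_0$, all $m$, all $R$, all $\varphi\in\mathcal S^m$, and all $(-r)$-concave functions $g_i$ on a convex set.
\item[(ii)] Either $\psi>0$ and $\mathcal S\subseteq[0,\infty)$, or $\psi=0$ and $\mathcal S=\{0\}$, or $\psi=0$ and $\inf\mathcal S>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:free} shows that (ii) implies (i). Suppose that (ii) fails. If $\mathcal S$ contains a negative number, Proposition~\ref{prop:neg} contradicts (i), since positive affine functions are $(-r)$-concave. Otherwise $\psi=0$, $\inf\mathcal S=0$, and $\mathcal S$ contains some $c>0$. Then Proposition~\ref{prop:mixed} contradicts (i).
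\end{proof}

\section{Conclusion}
The parameter conditions that give eventual convexity for independent GH variables also give it for multivariate GH vectors with arbitrary correlations. The skewness decides whether one threshold serves all dimensions, and Theorem~\ref{thm:class} lists exactly the cases where it does. In those cases the threshold is computed from the one-dimensional law of $W$. For $\psi>0$, its exponential order in $r$ is optimal. We have not determined the best threshold for a fixed $r$, and our explicit values can be conservative, especially when $\psi=0$.

\end{document}
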